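\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bt}{\bar\theta}
\newcommand{\DD}{\mathbb{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Symmetrizing all-at-once systems on nonuniform time grids:\\
orthogonal flip matrices and exponential lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The all-at-once system for the heat equation becomes symmetric, and hence suitable for MINRES, when its time levels are listed in reverse order. On a general nonuniform time grid this fails. We ask what can replace the reversal, among transformations that act in time only and keep the size of the system. For the Crank--Nicolson method, written in scaled increments, every grid has an orthogonal replacement. We give it in closed form, with a preconditioner that places all eigenvalues in $\pm[1/\sqrt2,1]$. Our main result is that the $\theta$-method with $1/2<\theta\le1$ behaves in the opposite way. Suppose that the $n$ steps follow a continuous positive profile $\varphi$, and that $\varphi(1-s)-\varphi(s)$ is not identically zero and changes sign finitely often. Then the smallest condition number of a symmetrizer is $e^{\Theta(n)}$. For backward Euler the sign condition is not needed, and $256$ steps that grow geometrically by a total factor of two already force a condition number above $10^{11}$. Finally, an A-stable $q$-stage Runge--Kutta method whose stability function $R$ has degree $q$ has uniformly well-conditioned symmetrizers on all grids if and only if $R(z)R(-z)\equiv1$.
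\end{abstract}

\section{Introduction}\label{sec:intro}

All-at-once methods collect the time levels of a discretized evolution equation into one linear system, so that the work can be distributed over time; see the survey \cite{GWZ}. One family of these methods, introduced in \cite{MPW} on the basis of \cite{PW}, reverses the order of the block rows. The result is symmetric, and the minimal residual method (MINRES) applies, with convergence bounds that depend on eigenvalues alone. Hon, Fung, Dong and Serra-Capizzano \cite{HFDS} developed this approach for the $\theta$-method with sine transform preconditioners, and further preconditioners appear in \cite{LH,LLHW,HLSKS}. All of these works rely on Toeplitz structure, which in time means equal steps. The present paper is about the symmetrization itself when the steps are unequal.

Our model is the heat equation $u_t=\nabla\cdot(a(x)\nabla u)+f$ on $\Omega\times(0,T]$, with Dirichlet and initial data. Let $M,K\in\mathbb R^{m\times m}$ be the mass and stiffness matrices. We assume that they are symmetric positive definite (SPD) and not proportional. They need not commute. Let $0=t_0<\dots<t_n=T$, $\tau_j=t_j-t_{j-1}$, $\theta\in[1/2,1]$ and $\bt=1-\theta$. The $\theta$-method is
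\[
M\frac{\mathbf u^{(j)}-\mathbf u^{(j-1)}}{\tau_j}+K\big(\theta\mathbf u^{(j)}+\bt\mathbf u^{(j-1)}\big)=\theta\mathbf f^{(j)}+\bt\mathbf f^{(j-1)} .
\]
Its all-at-once matrix is $\mathcal T=\Delta\otimes M+DE\otimes K$. Here $D=\diag(\tau_j)$, and $\Delta$ and $E$ are lower bidiagonal Toeplitz matrices with diagonals $(1,-1)$ and $(\theta,\bt)$. For equal steps, $\mathcal T$ is the matrix $\mathcal T_H$ of \cite{HFDS}. In the scaled increments $\mathbf v^{(j)}=(\mathbf u^{(j)}-\mathbf u^{(j-1)})/\sqrt{\tau_j}$ the system reads $\mathcal A\mathbf v=\mathbf b$, where
\begin{equation}\label{eq:A}
\mathcal A=(D^{-1/2}\otimes I)\,\mathcal T\,(\Delta^{-1}D^{1/2}\otimes I)=I\otimes M+Q\otimes K,\qquad
Q_{ij}=\begin{cases}\sqrt{\tau_i\tau_j},&i>j,\\ \theta\tau_j,&i=j,\\0,&i<j.\end{cases}
\end{equation}

The matrix $(W\otimes I)\mathcal A$ is symmetric exactly when
\begin{equation}\label{eq:sym}
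W=W^T,\qquad WQ=Q^TW .
\end{equation}
A real nonsingular solution of \eqref{eq:sym} is called a \emph{symmetrizer}. With $\|\cdot\|$ the Euclidean or spectral norm, put
\[
\kappa^*(Q)=\inf\{\|W\|\,\|W^{-1}\|:\ W\text{ is a symmetrizer of }Q\}.
\]
For equal steps the anti-identity matrix $Y_n$ is a symmetrizer, so $\kappa^*=1$ for every $\theta$. By a theorem of Frobenius, symmetrizers exist on every grid; see \cite{DU} for the history and for algorithms. Multiplication by $W$ can, however, distort relative residuals by the condition number of $W$. Our question is therefore: \emph{for which schemes and which grids is there a well-conditioned symmetrizer?} We prove the following.
\begin{enumerate}
\item For $\theta=1/2$, every grid has an orthogonal symmetrizer $Y$, unique up to sign. It has a closed form and a fast matrix-vector product. With the preconditioner
\begin{equation}\label{eq:P}
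\mathcal P=I\otimes M+\sqrt{Q^TQ}\otimes K,
\end{equation}
MINRES has a convergence bound independent of the grid, of $M$ and of $K$ (Section~\ref{sec:CN}).
\item For $\theta>1/2$, consider grids with a continuous positive step profile $\varphi$ such that $\varphi(1-s)-\varphi(s)$ changes sign finitely often. Either the profile is symmetric and $Y_n$ works, or $\kappa^*=e^{\Theta(n)}$ (Theorem~\ref{thm:main}). For strictly increasing steps there is an explicit lower bound at every $n$ (Theorem~\ref{thm:explicit}).
\item For every Runge--Kutta method with $R(z)R(-z)\not\equiv1$, $\kappa^*$ grows at least exponentially whenever $\varphi(0)\ne\varphi(1)$ (Theorem~\ref{thm:ends}). This covers the usual graded meshes. Among A-stable $q$-stage methods with $\deg R=q$, all the remaining ones have bounded $\kappa^*$ on all grids (Theorem~\ref{thm:RK}).
\end{enumerate}
The lower bounds are not caused by the choice of unknowns. If $(W_1\otimes I)\mathcal T(W_2\otimes I)$ is symmetric with $W_1,W_2$ nonsingular, then $(D^{-1/2}\Delta W_2)^{-T}W_1D^{1/2}$ is a symmetrizer. The product of the condition numbers of $W_1$ and $W_2$ is thus at least $\kappa^*\tau_{\min}/(2n\tau_{\max})$.

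Earlier treatments of unequal steps take other routes. Goddard and Wathen \cite{GW} extend the circulant preconditioner by a Neumann series. Direct diagonalization uses distinct steps and suffers from rounding errors when they are close \cite{GWZ}. Neum\"uller and Smears \cite{NS} obtain a symmetric system for backward Euler by doubling the unknowns, and prove robust convergence under a quasi-uniformity condition. The recent MINRES solver of \cite{CMS} also starts from a saddle point formulation. Our lower bounds do not apply to such enlarged systems. They show what it costs to avoid the enlargement by a transformation in time.

The construction in item 1 adapts known ideas. The existence of $Y$ is a finite-dimensional case of the complex symmetry of model operators \cite{GP}, and its closed form uses orthogonal bases of Clark type \cite{Clark}. Time matrices that are skew-symmetric up to rank one are exploited in \cite{LMST}. Trigonometric bases with half-integer frequencies are used for parabolic problems in \cite{NS,SZ}, and \eqref{eq:P} is modelled on the preconditioner $\mathcal P_\theta$ of \cite{HFDS}. The lower bounds and the resulting classifications are our main contribution. We know of no earlier lower bound for symmetrizers of all-at-once systems.

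Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:main} contains the construction and the lower bounds, and Section~\ref{sec:RK} the Runge--Kutta classification. Examples and open questions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C,c_1,\dots$ denote positive constants independent of $n$. The values of $c$ and $C$ may change between formulas. We write $\langle s,t\rangle=\theta s+\bt t$.

\subsection{Schemes, grids and symmetrizers}

\begin{definition}
A \emph{scheme} is a triple $(A,\beta,\gamma)$ with $A\in\mathbb R^{q\times q}$, $\beta,\gamma\in\mathbb R^q$ and $\gamma^T\beta=1$. With $\hat A=A-\beta\gamma^T$, its stability function is
\[
R(z)=1+z\gamma^T(I-zA)^{-1}\beta=\frac{\det(I-z\hat A)}{\det(I-zA)} .
\]
Its time matrix $Q$ is block lower triangular, with $Q_{jj}=\tau_jA$ and $Q_{ij}=\sqrt{\tau_i\tau_j}\,\beta\gamma^T$ for $i>j$.
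\end{definition}

The $\theta$-method is the scheme $(\theta,1,1)$. A Runge--Kutta method with Butcher matrix $A$ and weights $b$ is the scheme $(A,\mathbf 1,b)$. Its stage derivatives, multiplied by $\sqrt{\tau_j}$, solve a system with matrix $I\otimes M+Q\otimes K$. We define symmetrizers and $\kappa^*$ by \eqref{eq:sym} for every scheme.

\begin{definition}
A \emph{profile} is a bounded measurable function $\varphi$ on $[0,1]$ that is positive on $(0,1)$ and continuous at $0$ and $1$. Its $n$th grid is $t_j=\int_0^{j/n}\varphi$, and $Q_n$ is the corresponding time matrix.
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\kappa^*$ is unchanged if all steps are multiplied by one positive number. It is also unchanged if their order is reversed and the scheme is replaced by $(A^T,\gamma,\beta)$, which has the same $R$.
\item[(b)] For the $\theta$-method, $Y_n$ is a symmetrizer if $\tau_j=\tau_{n+1-j}$ for all $j$.
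\item[(c)] For the $\theta$-method with $n\ge3$ and $\tau_1=\tau_n$, deleting the first and last steps does not increase $\kappa^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scaling the steps scales $Q$. The reversed time matrix is $(Y_n\otimes I)Q^T(Y_n\otimes I)$, and $W$ symmetrizes $Q$ if and only if $W^{-1}$ symmetrizes $Q^T$. This gives (a). Part (b) is read off from \eqref{eq:A}.

For (c), let $\lambda=\theta\tau_1$. The matrix $Q-\lambda I$ has the same rank as the bidiagonal matrix $DE-\lambda\Delta$, whose subdiagonal entries $\bt\tau_j+\lambda$ are nonzero. So the kernel of $Q-\lambda I$ is spanned by the last coordinate vector, and that of $Q^T-\lambda I$ by the first. A symmetrizer maps the former kernel to the latter. Being symmetric, it has the form
\[
W=\begin{bmatrix}*&*&*\\ *&W'&0\\ *&0&0\end{bmatrix},\qquad W'\in\mathbb R^{(n-2)\times(n-2)} .
\]
The central block of $W^{-1}$ is $W'^{-1}$. The central block of $WQ$ is $W'Q'$, where $Q'$ is the time matrix of the remaining steps. Thus $W'$ symmetrizes $Q'$ and has no larger condition number than $W$.
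\end{proof}

\subsection{Analytic and rational functions}

We use the following form of the two-constants theorem. The vector case follows from the scalar one by pairing with unit vectors.

\begin{theorem}[{\cite[Section 4.3]{Ransford}}]\label{thm:two}
Let $G\subset\mathbb C$ be a bounded connected open set, and let $\DD_1,\DD_2\subset G$ be closed discs. There is $\alpha\in(0,1)$, depending only on these sets, such that every bounded holomorphic vector function $F$ on $G$ satisfies
\[
\max_{\DD_2}\|F\|\le\Big(\max_{\DD_1}\|F\|\Big)^{\alpha}\Big(\sup_G\|F\|\Big)^{1-\alpha}.
\]
\end{theorem}

\begin{lemma}\label{lem:newton}
Let $J\subset(0,\infty)$ be a compact interval. Let $\DD$ be a closed disc in $\re z>0$ whose interior contains $1/(\theta\sigma)$ for all $\sigma\in J$. For $\sigma_1,\dots,\sigma_N\in J$ put
\begin{equation}\label{eq:newton}
y_j(z)=\frac{\sqrt{\sigma_j}}{1+\bt\sigma_jz}\prod_{i<j}\frac{1-\theta\sigma_iz}{1+\bt\sigma_iz},\qquad d(z)=\prod_{j=1}^N(1+\bt\sigma_jz).
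\end{equation}
\begin{enumerate}
\item[(a)] The functions $dy_1,\dots,dy_N$ are a basis of the polynomials of degree less than $N$. The determinant of their monomial coefficients has modulus $\prod_j\sqrt{\sigma_j}\prod_{i<j}\langle\sigma_i,\sigma_j\rangle$.
\item[(b)] If $F=\sum_j\xi_jy_j$, then $\|\xi\|\le C^N\max_{\DD}|F|$, where $C$ depends only on $\theta$, $J$ and $\DD$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity it suffices to compute the determinant for distinct $\sigma_j$. Let $\zeta_l=1/(\theta\sigma_l)$. The matrix $[(dy_j)(\zeta_l)]$ is triangular, with determinant
\[
\prod_j\sqrt{\sigma_j}\ \prod_{i<j}\frac{\sigma_j-\sigma_i}{\sigma_j}\cdot\frac{\langle\sigma_i,\sigma_j\rangle}{\theta\sigma_i}.
\]
Dividing by the Vandermonde determinant, whose modulus is $\prod_{i<j}|\sigma_j-\sigma_i|/(\theta\sigma_i\sigma_j)$, gives (a). For (b) we use
\[
-\frac{\sigma_k}{2\pi\ii}\oint_{\partial\DD}\frac{y_j(z)\,dz}{y_k(z)(1-\theta\sigma_kz)(1+\bt\sigma_kz)}=\delta_{jk}.
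\]
Indeed, for $j>k$ the integrand is holomorphic on $\DD$. For $j<k$ all its poles lie inside $\DD$ and it is $O(z^{-2})$ at infinity. For $j=k$ the residue at $\zeta_k$ is $-1/\sigma_k$. On $\partial\DD$ every linear factor is bounded above and below in modulus, and (b) follows.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{A flip matrix for the Crank--Nicolson method}\label{sec:CN}

For $\theta=1/2$ and $w=(\sqrt{\tau_1},\dots,\sqrt{\tau_n})^T$, the matrix in \eqref{eq:A} satisfies
\begin{equation}\label{eq:H}
Q+Q^T=ww^T,\qquad \re\lambda>0\ \text{ for every eigenvalue $\lambda$ of }Q .
\end{equation}
The statements of this subsection hold for every real $n\times n$ matrix with property \eqref{eq:H}. Define
\[
e(z)=(I-zQ)^{-1}w,\quad \tilde e(z)=(I-zQ^T)^{-1}w,\quad B(z)=1+zw^Te(z)=\frac{\det(I+zQ)}{\det(I-zQ)} .
\]
The vectors $e(z)$ and $\tilde e(z)$ are discrete versions of $e^{zt}$ and $e^{z(T-t)}$, and the flip exchanges them.

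\begin{proposition}\label{prop:flip}
Under \eqref{eq:H} there is a symmetric orthogonal matrix $Y$ with
\begin{equation}\label{eq:Y}
Ye(z)=\tilde e(z)=B(z)e(-z).
\end{equation}
The orthogonal symmetrizers of $Q$ are exactly $Y$ and $-Y$.
\end{proposition}

\begin{proof}
The vectors $Q^jw$ span $\mathbb R^n$. Otherwise their orthogonal complement would be a nonzero $Q^T$-invariant subspace on which $Q^T$ is skew-symmetric, and $Q$ would have an eigenvalue with zero real part.

Using $ww^T=Q+Q^T$ and $e(z)=w+zQe(z)$, we get
\begin{equation}\label{eq:kernel}
B(z)B(\zeta)-1=z\,e(z)^T\big(w+\zeta Qe(\zeta)\big)+\zeta\big(w+zQe(z)\big)^Te(\zeta)=(z+\zeta)\,e(z)^Te(\zeta).
\end{equation}
The same identity holds for $\tilde e$, with the same $B$. So the families $Q^jw$ and $(Q^T)^jw$ have equal Gram matrices, and some orthogonal $Y$ satisfies $YQ^jw=(Q^T)^jw$ for all $j$. Hence $Ye=\tilde e$ and $YQ=Q^TY$. Next,
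\[
(I-zQ^T)e(-z)=(I+zQ-zww^T)e(-z)=B(-z)w,
\]
and $B(z)B(-z)=1$, which completes \eqref{eq:Y}. Applying \eqref{eq:Y} twice gives $Y^2=I$, so $Y=Y^T$.

Any orthogonal symmetrizer $W$ commutes with $Q+Q^T=ww^T$. Hence $Ww=\pm w$ and $WQ^jw=\pm(Q^T)^jw$, that is, $W=\pm Y$.
\end{proof}

Write $B(\ii\omega)=e^{\ii\psi(\omega)}$ with $\psi$ continuous and $\psi(0)=0$. Letting $\zeta\to-z$ in \eqref{eq:kernel} gives $\psi'(\omega)=\|e(\ii\omega)\|^2>0$. The function $\psi$ is odd, and $B$ has $n$ zeros in the left half-plane and $n$ poles in the right one, so $\psi(\infty)=n\pi$. For $k=1,\dots,n$ define $\omega_k$, $\lambda_k$ and $\rho_k$ by
\[
\psi(\omega_k)=(k-\tfrac12)\pi,\qquad\lambda_k=(-1)^{k-1}/\omega_k,\qquad\rho_k=\sqrt{2/\psi'(\omega_k)} .
\]

\begin{proposition}\label{prop:cos}
Under \eqref{eq:H}, the matrix $U$ with columns $\rho_k\re e(\ii\omega_k)$ is orthogonal, and
\[
U^T(YQ)U=\Lambda:=\diag(\lambda_k),\qquad U^TYU=\Gamma:=\Big[\frac{\rho_k\lambda_k\,\rho_l\lambda_l}{\lambda_k+\lambda_l}\Big]_{k,l=1}^n .
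\]
\end{proposition}

\begin{proof}
Write $e(\ii\omega_k)=\mathbf c+\ii\mathbf s$ with $\mathbf c,\mathbf s$ real. From $Qe(z)=(e(z)-w)/z$ we get $Q\mathbf c=\mathbf s/\omega_k$. From \eqref{eq:Y} and $B(\ii\omega_k)=(-1)^{k-1}\ii$ we get $Y\mathbf s=(-1)^{k-1}\mathbf c$. So $YQ\mathbf c=\lambda_k\mathbf c$ and $\|\mathbf c\|^2=\|\mathbf s\|^2=\psi'(\omega_k)/2$. Since $YQ$ is symmetric and the $|\lambda_k|$ are distinct, $U$ is orthogonal. Also $w^T\mathbf c=\re[(B(\ii\omega_k)-1)/(\ii\omega_k)]=\lambda_k$. The formula for $\Gamma$ is now the identity $Y(YQ)+(YQ)Y=ww^T$ written in the basis $U$.
\end{proof}

For the Crank--Nicolson method put $\alpha_j(\omega)=\arctan(\omega\tau_j/2)$. Forward substitution gives $\psi=2\sum_j\alpha_j$ and
\[
U_{jk}=\rho_k\sqrt{\tau_j}\,\cos\alpha_j\,\cos(2\alpha_1+\dots+2\alpha_{j-1}+\alpha_j)\quad\text{at }\omega=\omega_k .
\]
For equal steps, $Y=Y_n$ and $U$ is the discrete cosine transform of type IV.

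\subsubsection{Implementations}

Let $\mathcal Y=Y\otimes I$. Since $\sqrt{Q^TQ}=U|\Lambda|U^T$, the system $\mathcal{YA}\mathbf v=\mathcal Y\mathbf b$ with preconditioner $\mathcal P$ is solved as follows.
\begin{enumerate}
\item Form $\tilde{\mathbf b}=(\Gamma U^T\otimes I)\mathbf b$.
\item Apply MINRES to $(\Gamma\otimes M+\Lambda\otimes K)\tilde{\mathbf v}=\tilde{\mathbf b}$ with preconditioner $I\otimes M+|\Lambda|\otimes K$.
\item Form $\mathbf v=(U\otimes I)\tilde{\mathbf v}$.
\end{enumerate}
The preconditioner consists of $n$ independent SPD systems with matrices $M+K/\omega_k$. The matrix $\Gamma$ is a diagonally scaled Cauchy matrix, so a product with it costs $O(n\log^2n)$ operations in exact arithmetic \cite{Ger}.

The matrix $U$ can be applied by divide and conquer, in the manner of \cite{GE}. Split the steps into two consecutive halves, marked by superscripts $(1)$ and $(2)$. Then $e=(e^{(1)},B^{(1)}e^{(2)})$ and $B=B^{(1)}B^{(2)}$. By \eqref{eq:kernel},
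\[
(U^Te(z))_k=\rho_k\frac{B(z)/\lambda_k-z}{\omega_k^2+z^2}.
\]
Applying this to each half, we find that the upper and lower blocks of $\diag(U^{(1)},U^{(2)})^TU$ have entries
\[
\frac{\rho^{(1)}_k}{\lambda_k^{(1)}}\cdot\frac{\rho_l\cos\psi^{(1)}(\omega_l)}{(\omega_k^{(1)})^2-\omega_l^2}
\qquad\text{and}\qquad
\rho^{(2)}_k\cdot\frac{\rho_l\,\omega_l\sin\psi^{(1)}(\omega_l)}{(\omega_k^{(2)})^2-\omega_l^2}.
\]
These are scaled Cauchy matrices. If a denominator vanishes, so does the trigonometric factor; that column of the block then has at most one nonzero entry, which is stored separately. Once these numbers, which depend only on the grid, have been computed, recursion applies $U$ or $U^T$ in $O(n\log^3n)$ operations.

\subsubsection{Eigenvalue analysis of $\mathcal P^{-1}\mathcal{YA}$}

\begin{theorem}\label{thm:minres}
Under \eqref{eq:H}, and for all SPD matrices $M$ and $K$, the eigenvalues of $\mathcal P^{-1}\mathcal{YA}$ lie in $[-1,-1/\sqrt2]\cup[1/\sqrt2,1]$.
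\end{theorem}

\begin{proof}
Diagonalize $M$ and $K$ simultaneously by congruence. The problem splits into pencils with $H=Y+\mu YQ$ and $P=I+\mu\sqrt{(YQ)^2}$, where $\mu>0$. In the positive semidefinite order, $-P\preceq H\preceq P$, so every eigenvalue satisfies $|\lambda|\le1$. Moreover
\[
H^2=(I+\mu Q)^T(I+\mu Q)=I+\mu ww^T+\mu^2Q^TQ\succeq\tfrac12P^2 .
\]
If $H\xi=\lambda P\xi$ with $\xi\neq0$, then $\lambda^2\|P\xi\|^2=\|H\xi\|^2\ge\frac12\|P\xi\|^2$.
\end{proof}

The standard bound for two symmetric intervals \cite[Section 3.1]{Greenbaum} now shows that $k$ MINRES steps reduce the $\mathcal P^{-1}$-norm of the residual to at most $2(3-2\sqrt2)^{\lfloor k/2\rfloor}$ times its initial value. In exact arithmetic, $18$ steps therefore reach the tolerance $10^{-6}$ on every grid.

\subsection{Lower bounds for symmetrizers}\label{sec:lower}

By Lemma~\ref{lem:basic}(a) we may, and do, build $Q$ from the steps $\sigma_j=n\tau_j$. For a general scheme put
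\[
w_\beta=(\sqrt{\sigma_j}\,\beta)_j,\quad w_\gamma=(\sqrt{\sigma_j}\,\gamma)_j,\quad\hat Q=Q-w_\beta w_\gamma^T,\quad r_j(z)=\frac1{R(\sigma_jz)},\quad\Pi=\prod_jr_j ,
\]
and
\[
x(z)=(I-z\hat Q)^{-1}w_\beta,\qquad y(z)=(I-z\hat Q^T)^{-1}w_\gamma .
\]
Where all $|r_j|<1$, these are approximate eigenvectors of $Q$ and $Q^T$, concentrated at the end and at the start of the grid. They are analogues of the boundary pseudo-eigenvectors of Toeplitz matrices \cite{RT}. A symmetrizer must map $x(z)$ almost to a multiple of $y(z)$, and analytic continuation in $z$ will turn this into a comparison between the two ends of the grid.

\begin{lemma}\label{lem:xy}
Wherever $I-z\hat Q$ is invertible, the blocks of $x$ and $y$ are
\begin{equation}\label{eq:xy}
x_j=\sqrt{\sigma_j}\,(I-z\sigma_j\hat A)^{-1}\beta\prod_{i>j}r_i,\qquad
y_j=\sqrt{\sigma_j}\,(I-z\sigma_j\hat A^T)^{-1}\gamma\prod_{i<j}r_i ,
\end{equation}
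and $1-zw_\gamma^Tx=1-zw_\beta^Ty=\Pi$. Every symmetrizer $W$ satisfies
\begin{align}
Wx&=(zw_\beta^TWx)\,y+\Pi\,(I-z\hat Q^T)^{-1}Ww_\beta,\label{eq:Wx}\\
W^{-1}y&=(zw_\gamma^TW^{-1}y)\,x+\Pi\,(I-z\hat Q)^{-1}W^{-1}w_\gamma .\label{eq:Wy}
\end{align}
\end{lemma}

\begin{proof}
The matrix $\hat Q$ is block upper triangular with diagonal blocks $\sigma_j\hat A$. To solve $(I-z\hat Q)\xi=g$, put $s_j=z\sum_{i>j}\sqrt{\sigma_i}\gamma^T\xi_i$. Since $r_j=1-z\sigma_j\gamma^T(I-z\sigma_j\hat A)^{-1}\beta$, back substitution reads
\begin{equation}\label{eq:back}
\xi_j=(I-z\sigma_j\hat A)^{-1}(g_j-\sqrt{\sigma_j}\beta s_j),\qquad
s_{j-1}=r_js_j+z\sqrt{\sigma_j}\gamma^T(I-z\sigma_j\hat A)^{-1}g_j .
\end{equation}
For $g=w_\beta$ this gives $1-s_{j-1}=r_j(1-s_j)$. The formula for $x_j$ and the identity $1-zw_\gamma^Tx=1-s_0=\Pi$ follow. Hence $(I-zQ)x=\Pi w_\beta$, and
\[
(I-z\hat Q^T)Wx=W(I-zQ)x+zw_\gamma w_\beta^TWx=\Pi\,Ww_\beta+(zw_\beta^TWx)w_\gamma ,
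\]
which is \eqref{eq:Wx}. The reversal in Lemma~\ref{lem:basic}(a) exchanges $x$ with $y$ and $W$ with $W^{-1}$, and gives the other statements.
\end{proof}

For the $\theta$-method, $\hat A=-\bt$. The $y_j$ are then the functions \eqref{eq:newton}, and the $x_j$, read backwards, are the same functions for the reversed steps.

\begin{theorem}\label{thm:explicit}
For the $\theta$-method with $1/2<\theta\le1$ and $\tau_1<\dots<\tau_n$,
\[
\kappa^*(Q)\ge\sqrt{\frac{\tau_1}{T}}\ \Bigg(\prod_{j<k}\frac{\theta\tau_k+\bt\tau_j}{\max\{\theta\tau_j+\bt\tau_k,\ \theta(\tau_k-\tau_j)\}}\Bigg)^{1/n},
\]
and every factor of the product exceeds $1$.
\end{theorem}

\begin{proof}
At $\zeta_j=1/(\theta\sigma_j)$ we have $\Pi=0$, so \eqref{eq:Wx} gives $Wx(\zeta_j)=p_jy(\zeta_j)$ for some scalar $p_j$. Also $|r_k(\zeta_j)|=\theta|\tau_k-\tau_j|/\langle\tau_j,\tau_k\rangle$. The entries $x_i(\zeta_j)$ vanish for $i<j$, and the entries $y_i(\zeta_j)$ vanish for $i>j$. Bounding $\|y(\zeta_j)\|$ below by its first entry, we obtain from \eqref{eq:xy}
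\[
|p_j|\le\|W\|\,\frac{\|x(\zeta_j)\|}{\|y(\zeta_j)\|}\le\|W\|\sqrt{T/\tau_1}\,\prod_{k>j}\max\{1,|r_k(\zeta_j)|\}.
\]
The matrices with columns $x(\zeta_j)$ and $y(\zeta_j)$ are triangular and nonsingular. Therefore
\[
\|W^{-1}\|^{-n}\le|\det W|=\prod_j|p_j|\prod_{j<k}\frac{|r_j(\zeta_k)|}{|r_k(\zeta_j)|}=\prod_j|p_j|\prod_{j<k}\frac{\langle\tau_j,\tau_k\rangle}{\langle\tau_k,\tau_j\rangle}.
\]
Combining the two displays gives the bound. Each numerator exceeds the two terms of the maximum by $(2\theta-1)(\tau_k-\tau_j)$ and by $\tau_j$, respectively.
\end{proof}

To treat grids that are not monotone, we localize \eqref{eq:Wx} and \eqref{eq:Wy} at the two ends.

\begin{lemma}\label{lem:local}
Fix a scheme. For infinitely many $n$, let there be given a grid with at most $n$ steps $\sigma_j\le C$, a symmetrizer with $\|W\|=1$ and $\|W^{-1}\|=e^{o(n)}$, and an integer $L$ such that the first $L$ steps and the last $L$ steps each sum to at least $cn$. Let $\hat y$ keep the first $L$ blocks of $y$ and $\hat x$ the last $L$ blocks of $x$, the others being set to zero. Put
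\[
p=zw_\beta^TW\hat x,\qquad\tilde p=zw_\gamma^TW^{-1}\hat y .
\]
Let $\DD_1$ be a fixed closed disc on which $\|(I-z\sigma_j\hat A)^{-1}\|\le C$ and $|r_j|\le e^{-c\sigma_j}$ for all $j$. Then, for some $c_1>0$ and all large $n$,
\[
\|\hat x-pW^{-1}\hat y\|\le e^{-c_1n}\quad\text{and}\quad\|W^{-1}\hat y-\tilde p\,\hat x\|\le e^{-c_1n}\quad\text{on }\DD_1 .
\]
\end{lemma}

\begin{proof}
On $\DD_1$, the recursion \eqref{eq:back} gives $\|(I-z\hat Q)^{-1}\|=O(n)$, and the same bound holds for the transpose. By \eqref{eq:xy}, the quantities $|\Pi|$, $\|x-\hat x\|$ and $\|y-\hat y\|$ are exponentially small in $n$. All other factors in \eqref{eq:Wx} and \eqref{eq:Wy} are at most $e^{o(n)}$. Multiply \eqref{eq:Wx} by $W^{-1}$, and replace $x,y$ by $\hat x,\hat y$ in both identities.
\end{proof}

\begin{theorem}\label{thm:ends}
Let a scheme satisfy $R(z)R(-z)\not\equiv1$, and let a profile satisfy $\varphi(0)\ne\varphi(1)$. Then $\kappa^*(Q_n)\ge e^{cn}$ for some $c>0$ and all large $n$.
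\end{theorem}

\begin{proof}
\emph{Step 1: a point at which the two ends differ.} Let $\bar\sigma=\sup\varphi$. We work in a disc about $0$ so small that $I-z\sigma A$ and $I-z\sigma\hat A$ have uniformly bounded inverses for $0\le\sigma\le\bar\sigma$. Write $\log R(z)=z+\sum_{l\ge2}b_lz^l$ with real $b_l$, and put
\[
h(\sigma,z)=\re\Big(z+\sum_{l\ge2}b_l\sigma^{l-1}z^l\Big),\qquad\text{so that}\quad|r_j(z)|=e^{-\sigma_jh(\sigma_j,z)} .
\]
Since $\log R$ is not odd, there is a least even $k$ with $b_k\ne0$. Let $\nu=(-1)^{k/2}b_k$. By Lemma~\ref{lem:basic}(a) we may assume that $\nu\varphi(0)^{k-1}>\nu\varphi(1)^{k-1}$, and we pick $\mu$ strictly between these numbers. For $\eta>0$ let $z_1=\eta+\ii\eta$ and $z_2=-\mu\eta^k+\ii\eta$. Uniformly in $\sigma\in[0,\bar\sigma]$,
\[
\frac{\partial h}{\partial\re z}=1+O(|z|),\qquad h(\sigma,z_1)=\eta+O(\eta^2),\qquad h(\sigma,z_2)=\big(\nu\sigma^{k-1}-\mu+O(\eta)\big)\eta^k .
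\]
Fix a small $\eta$. Then $h(\sigma,z_1)>0$ for all $\sigma\in[0,\bar\sigma]$, $h(\varphi(0),\cdot)>0$ on the segment $[z_2,z_1]$, and $h(\varphi(1),z_2)<0$. By continuity there are a thin connected neighbourhood $G$ of the segment, closed discs $\DD_1,\DD_2\subset G$ centred at $z_1,z_2$, and $\ell\in(0,1/2)$ such that, with $L=\lfloor\ell n\rfloor$,
\[
|r_j|\le e^{-c\sigma_j}\text{ on }\DD_1\ (\text{all }j),\qquad|r_j|\le1\text{ on }G\ (j\le L),\qquad|r_j|\ge e^{c\sigma_j}\text{ on }\DD_2\ (j>n-L).
\]

\emph{Step 2: continuation from $\DD_1$ to $\DD_2$.} If the theorem fails, then along a subsequence there are symmetrizers with $\|W\|=1$ and $\|W^{-1}\|=e^{o(n)}$, and Lemma~\ref{lem:local} applies. On $G$ we have $\|\hat y\|=O(\sqrt n)$, so $\|W^{-1}\hat y\|$ and $|\tilde p|$ are at most $e^{o(n)}$ there. Let $0<\varepsilon<\ell$ and $N=\lfloor\varepsilon n\rfloor$, and let $F$ consist of the last $N$ blocks of $W^{-1}\hat y-\tilde p\hat x$. Then $\|F\|\le e^{-c_1n}$ on $\DD_1$. On $G$ we have $\|F\|\le e^{C\varepsilon n+o(n)}$ by \eqref{eq:xy}, with $C$ independent of $\varepsilon$. By Theorem~\ref{thm:two} we can fix $\varepsilon$ so small that $\|F\|\le1$ on $\DD_2$ for large $n$.

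\emph{Step 3: continuation back.} The steps with $n-N<j\le n-N/2$ have sum at least $cn$, and so do those with $j>n-N/2$. By \eqref{eq:xy}, the last $N$ blocks of $\hat x$ therefore have norm at least $e^{c_2n}$ on $\DD_2$. Step 2 then gives $|\tilde p|\le e^{-c_2n+o(n)}$ on $\DD_2$. By Theorem~\ref{thm:two}, with the discs exchanged, $\tilde p$ is exponentially small on $\DD_1$ too. Since $\|\hat x(z_1)\|=O(\sqrt n)$, Lemma~\ref{lem:local} shows that $W^{-1}\hat y(z_1)$ is exponentially small. So are $\hat y(z_1)$ and $y(z_1)$, because $\|W\|=1$. This contradicts $z_1w_\beta^Ty(z_1)=1-\Pi(z_1)\to1$.
\end{proof}

For the $\theta$-method we can also detect an asymmetry anywhere inside the grid. We say that a function \emph{changes sign finitely often} if $[0,1]$ is a finite union of intervals on each of which it is nonnegative or nonpositive.

\begin{theorem}\label{thm:main}
Consider the $\theta$-method with $1/2\le\theta\le1$. Let $\varphi$ be continuous and positive on $[0,1]$, and put $\delta(s)=\varphi(1-s)-\varphi(s)$.
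\begin{enumerate}
\item[(a)] If $\theta=1/2$ or $\delta\equiv0$, then $\kappa^*(Q_n)=1$ for all $n$.
\item[(b)] Let $\theta>1/2$ and $\delta\not\equiv0$. If $\theta<1$, assume also that $\delta$ changes sign finitely often. Then $e^{cn}\le\kappa^*(Q_n)\le e^{Cn}$ for all large $n$, with $c,C>0$ depending on $\theta$ and $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:flip} and Lemma~\ref{lem:basic}(b). We prove (b).

\emph{Step 1: the upper bound.} Apply Lemma~\ref{lem:newton}, with $N=n$ and $J=[\min\varphi,\max\varphi]$, to the steps in both orders. The entries of $x$ and of $y$ are two bases of the same space. So $y=W_0x$ for a constant real matrix with $\|W_0\|,\|W_0^{-1}\|\le C^n$. Since $x=\Pi(I-zQ)^{-1}w$ and $y=\Pi(I-zQ^T)^{-1}w$ with $w=w_\beta=w_\gamma$, we have $W_0Q^jw=(Q^T)^jw$. The vectors $Q^jw$ span $\mathbb R^n$, because the entries of $x$ are linearly independent. For $l=0,1$ the number $(Q^iw)^TW_0Q^l(Q^jw)=w^TQ^{i+j+l}w$ is symmetric in $i,j$. Hence $W_0$ is a symmetrizer.

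\emph{Step 2: removing the symmetric ends.} By Theorem~\ref{thm:ends} we may assume that $\delta(0)=0$. Let $s_0$ be the largest number with $\delta=0$ on $[0,s_0]$. Then $s_0<1/2$. By Lemma~\ref{lem:basic}(c) we may delete $k=\lfloor ns_0\rfloor$ steps at each end. Number the remaining steps $\sigma_1,\sigma_2,\dots$ from the left and $\tilde\sigma_1,\tilde\sigma_2,\dots$ from the right, so that
\begin{equation}\label{eq:diff}
\tilde\sigma_i-\sigma_i=n\int_{(k+i-1)/n}^{(k+i)/n}\delta(s)\,ds .
\end{equation}
Suppose that the lower bound fails. Along a subsequence, the shortened grids then have symmetrizers with $\|W\|=1$ and $\|W^{-1}\|=e^{o(n)}$.

\emph{Step 3: continuation to the zeros of the $r_j$.} Let $\sigma_*=\varphi(s_0)=\varphi(1-s_0)$, $z_1=1/(\theta\max\varphi)$ and $z_2=1/(\theta\sigma_*)$. The function $r(z)=(1-\theta z)/(1+\bt z)$ satisfies $|r|<1$ on $(0,1/\theta]$. We can therefore choose a bounded connected neighbourhood $G$ of $[z_1,z_2]$ in $\re z>0$, closed discs $\DD_1,\DD_2\subset G$ centred at $z_1,z_2$, and a small compact interval $J$ centred at $\sigma_*$, with two properties:
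\begin{itemize}
\item $|r(\sigma z)|\le e^{-c\sigma}$ for $z\in\DD_1$ and $\min\varphi\le\sigma\le\max\varphi$;
\item for $\sigma\in J$, $|r(\sigma z)|\le1$ on $G$, and $1/(\theta\sigma)$ lies in the interior of $\DD_2$.
\end{itemize}
Choose $\ell\in(0,1/2-s_0)$ so that $\sigma_j,\tilde\sigma_j\in J$ for $j\le L=\lfloor\ell n\rfloor$ and large $n$. On $G$, the functions $\hat x$, $\hat y$ and $p$ of Lemma~\ref{lem:local} are holomorphic and bounded by $e^{o(n)}$. That lemma and Theorem~\ref{thm:two} give
\begin{equation}\label{eq:small}
\|\hat x-pW^{-1}\hat y\|\le e^{-c_2n}\quad\text{on }\DD_2 .
\end{equation}

\emph{Step 4: an upper bound for a determinant.} Let $0<\varepsilon<\ell$, $N=\lfloor\varepsilon n\rfloor$ and $\zeta_l=1/(\theta\sigma_l)$. Write $\equiv$ for congruence of holomorphic functions on $\DD_2$ modulo $\prod_{l\le N}(z-\zeta_l)$. The quotient algebra has dimension $N$, and multiplication by a function $F$ has determinant $\prod_{l\le N}F(\zeta_l)$ on it.

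Let $\mathbf y=(y_1,\dots,y_N)^T$ and $d$ be given by \eqref{eq:newton}, and let $\tilde{\mathbf y}$ and $\tilde d$ be the same objects for $\tilde\sigma_1,\dots,\tilde\sigma_N$. Thus $\tilde{\mathbf y}$ lists the last $N$ entries of $x$ backwards. Since $d$ and $\tilde d$ have no zeros in $\DD_2$, Lemma~\ref{lem:newton}(a) shows that $\mathbf y$ and $\tilde{\mathbf y}$ are both bases of the quotient. Define constant matrices $Z$ and $P$ by $\tilde{\mathbf y}\equiv Z\mathbf y$ and $p\mathbf y\equiv P\mathbf y$.

For $j>N$ we have $y_j\equiv0$. The last $N$ rows of \eqref{eq:small} therefore say that
\[
\tilde{\mathbf y}-\mathbf g\equiv pX\mathbf y,\qquad\max_{\DD_2}\|\mathbf g\|\le e^{-c_2n},
\]
where $X$ is an $N\times N$ submatrix of $W^{-1}$ with its rows reversed. By Hermite's integral formula, the polynomial interpolant of $\tilde d\,\mathbf g$ at $\zeta_1,\dots,\zeta_N$ is bounded by $C^Ne^{-c_2n}$ on $\DD_2$. Dividing it by $\tilde d$ and using Lemma~\ref{lem:newton}(b), we get $\mathbf g\equiv\mathcal E\tilde{\mathbf y}$ with $\|\mathcal E\|\le C^Ne^{-c_2n}$. Here $C$ and $c_2$ do not depend on $\varepsilon$. For every sufficiently small $\varepsilon$ we thus have $\|\mathcal E\|\le1/2$ for large $n$. From $(I-\mathcal E)Z=XP$ we conclude that
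\begin{equation}\label{eq:upper}
|\det Z|\le2^N\|W^{-1}\|^N\max_{\DD_2}|p|^N\le e^{o(n^2)} .
\end{equation}

\emph{Step 5: the value of the determinant.} The passage from $\mathbf y$ to $\tilde{\mathbf y}$ is a change of polynomial basis followed by multiplication by $d/\tilde d$. The latter has determinant $\prod_{l,j\le N}\langle\sigma_l,\sigma_j\rangle/\langle\sigma_l,\tilde\sigma_j\rangle$. With Lemma~\ref{lem:newton}(a) this gives
\begin{equation}\label{eq:det}
|\det Z|=\prod_{j\le N}\frac{\sqrt{\sigma_j\tilde\sigma_j}}{\langle\sigma_j,\tilde\sigma_j\rangle}\ \prod_{i<j\le N}\frac{\langle\tilde\sigma_i,\tilde\sigma_j\rangle\langle\sigma_j,\sigma_i\rangle}{\langle\sigma_i,\tilde\sigma_j\rangle\langle\sigma_j,\tilde\sigma_i\rangle}.
\end{equation}
The logarithm of the first product is $O(n)$. The logarithm of the factor $(i,j)$ in the second is
\[
\int_{\sigma_i}^{\tilde\sigma_i}\Big(\frac{\theta}{\langle t,\tilde\sigma_j\rangle}-\frac{\bt}{\langle\sigma_j,t\rangle}\Big)\,dt .
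\]
When all arguments equal $\sigma_*$, the integrand equals $(2\theta-1)/\sigma_*>0$. It is at least half of this value when $\varepsilon$ is small and $n$ is large.

Suppose that $\delta$ changes sign finitely often. Reversing the grid at the outset if necessary, we may assume that $\delta\ge0$ on $[0,s_0+\varepsilon]$ for small $\varepsilon$. Then \eqref{eq:diff} gives
\[
\liminf\frac{\log|\det Z|}{n^2}\ge\frac{2\theta-1}{2\sigma_*}\int_0^\varepsilon(\varepsilon-s)\,\delta(s_0+s)\,ds .
\]
The right side is positive by the choice of $s_0$, contradicting \eqref{eq:upper}.

Finally let $\theta=1$, with no sign condition. The factor $(i,j)$ in \eqref{eq:det} is now $\tilde\sigma_i/\sigma_i$. So \eqref{eq:upper}, applied to the grid and to its reversal, gives
\[
\int_0^\varepsilon(\varepsilon-s)\log\frac{\varphi(1-s_0-s)}{\varphi(s_0+s)}\,ds=0
\]
for all small $\varepsilon$. Differentiating twice in $\varepsilon$ shows that $\delta$ vanishes on an interval beyond $s_0$, again a contradiction.
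\end{proof}

\section{Extension to Runge--Kutta methods}\label{sec:RK}

Recall that a scheme is A-stable if $|R(z)|\le1$ for $\re z\le0$. The degree of $R$ is the larger of the degrees of its numerator and denominator in lowest terms. The next lemma is a form of the lossless realization lemma of systems theory, and we include its short proof.

\begin{lemma}\label{lem:lossless}
Let an A-stable scheme satisfy $\deg R=q$ and $R(z)R(-z)\equiv1$. Then the eigenvalues of $A$ have positive real part, and there is an SPD matrix $X$ with $A^TX+XA=\gamma\gamma^T$ and $X\beta=\gamma$.
\end{lemma}

\begin{proof}
The quotient $\det(I-z\hat A)/\det(I-zA)$ is in lowest terms. So $R(z)R(-z)\equiv1$ forces $R(z)=\det(I+zA)/\det(I-zA)$, and $A$ is nonsingular. By A-stability the poles of $R$, and hence the eigenvalues of $A$, have positive real part. The vectors $(A^T)^j\gamma$ span $\mathbb R^q$, since otherwise $\deg R<q$. Therefore
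\[
X=\int_0^\infty e^{-tA^T}\gamma\gamma^Te^{-tA}\,dt
\]
is SPD, and it solves $A^TX+XA=\gamma\gamma^T$. For $\beta'=X^{-1}\gamma$ we have $A-\beta'\gamma^T=-X^{-1}A^TX$, so $1+z\gamma^T(I-zA)^{-1}\beta'=R(z)$. Thus $\gamma^TA^j(\beta-\beta')=0$ for all $j$, and $\beta=\beta'$.
\end{proof}

\begin{theorem}\label{thm:RK}
For an A-stable $q$-stage Runge--Kutta method with $\deg R=q$, the following are equivalent.
\begin{enumerate}
\item[(i)] $R(z)R(-z)\equiv1$.
\item[(ii)] $\kappa^*(Q)$ is bounded uniformly over all $n$ and all grids.
\item[(iii)] $\liminf n^{-1}\log\kappa^*(Q_n)=0$ for at least one profile with $\varphi(0)\ne\varphi(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:ends}. Assume (i), take $X$ from Lemma~\ref{lem:lossless}, and put $S=I_n\otimes X^{1/2}$. Then $SQS^{-1}$ satisfies \eqref{eq:H} with $w=(\sqrt{\tau_j}X^{1/2}\beta)_j$. If $Y$ is its orthogonal symmetrizer from Proposition~\ref{prop:flip}, then $SYS$ symmetrizes $Q$. Its condition number is at most that of $X$.
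\end{proof}

In case (i), Proposition~\ref{prop:cos} and Theorem~\ref{thm:minres} apply to $SQS^{-1}$ as well. The Gauss methods of all orders belong to this case, with $X=\diag(b)$; see \cite{HW} for their properties. No L-stable method does, because $R(\infty)=0$ excludes (i). In particular, the Radau IIA methods fall under Theorem~\ref{thm:ends}.

\section{Examples}\label{sec:ex}

The numbers below are evaluations of the proved formulas. We report no floating-point experiments.

\begin{example}
For the Crank--Nicolson method with two steps,
\[
Y=\frac1{\tau_1+\tau_2}\begin{bmatrix}\tau_1-\tau_2&2\sqrt{\tau_1\tau_2}\\2\sqrt{\tau_1\tau_2}&\tau_2-\tau_1\end{bmatrix}.
\]
This reflection mixes the two time levels, and it is a permutation only if $\tau_1=\tau_2$.
\end{example}

\begin{example}
Let $\tau_j=2^{(j-1)/(n-1)}\tau_1$, so that the last step is twice the first. For backward Euler the factors in Theorem~\ref{thm:explicit} are $\tau_k/\tau_j$. Since $\sum_{j<k}(k-j)=n(n^2-1)/6$ and $T\le2n\tau_1$, we get $\kappa^*\ge(2n)^{-1/2}\,2^{(n+1)/6}$.
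\begin{center}
\begin{tabular}{lcccc}
\hline
$n$&$64$&$128$&$256$&$512$\\
\hline
Backward Euler, lower bound for $\kappa^*$&$1.6\times10^2$&$1.8\times10^5$&$3.4\times10^{11}$&$1.7\times10^{24}$\\
Crank--Nicolson, $\kappa^*$&$1$&$1$&$1$&$1$\\
\hline
\end{tabular}
\end{center}
For $n=256$, neighbouring steps differ by less than $0.3\%$.
\end{example}

\begin{example}
The graded mesh $t_j=T(j/n)^\alpha$ with $\alpha>1$ has profile $\alpha Ts^{\alpha-1}$, so Theorem~\ref{thm:ends} applies. The profile $T(1+0.01\sin2\pi s)$ has equal end values, and its steps are within $1\%$ of uniform. Theorem~\ref{thm:main} still gives $\kappa^*=e^{\Theta(n)}$ for every $\theta\in(1/2,1]$.
\end{example}

\begin{example}
Time-dependent coefficients are listed as a direction for further work in \cite{HFDS}. Suppose that $a(x,t)=g(t)a_0(x)$ with $g$ continuous and positive, and replace $g$ on each step by its mean $g_j$. The all-at-once matrix is then $\mathcal T$ with steps $g_j\tau_j$. For $\theta=1/2$, Theorem~\ref{thm:minres} holds however strongly $g$ varies. For equal $\tau_j$ the steps $g_j\tau_j$ have profile $Tg(Ts)$. So for backward Euler, $\kappa^*=e^{\Theta(n)}$ unless $g(t)\equiv g(T-t)$.
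\end{example}

\section{Conclusion}\label{sec:concl}

With equal steps, the flip matrix serves all $\theta$-methods alike. On the grids covered by Theorem~\ref{thm:main}, well-conditioned symmetrizers exist for all $n$ exactly when the scheme or the grid is symmetric in time. For the Crank--Nicolson and Gauss methods, the flipped MINRES approach extends to every grid, with a grid-independent convergence bound. For backward Euler and the Radau IIA methods on graded meshes, every symmetrizer is exponentially ill-conditioned. A well-conditioned symmetrization must then enlarge the system, as in \cite{NS}, or do more than act in time.

Three questions remain open. We have not determined the exact exponential rate of $\kappa^*$. We do not know whether the sign condition in Theorem~\ref{thm:main} can be dropped for $1/2<\theta<1$. For general Runge--Kutta methods our lower bound needs $\varphi(0)\ne\varphi(1)$, and asymmetric profiles with equal end values are not classified.

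\end{document}
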